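# A FIFTH-ROOT BARRIER FOR QUANTILE-BOOSTED FORWARD DIFFERENCES WITH FINITELY MANY TRACKERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The batched quantile-boosted algorithm of Jiang, Heidergott, and Peng (2025) estimates a forward difference of distribution functions, with the unperturbed term replaced by the nominal level of a quantile tracker. We determine what this replacement costs. We consider a scalar parameter, finitely many trackers, independent samples, gains of order $k^{-a}$, and positive perturbations of order $k^{-p}$, where $0<p<1/2<a\le1$. The output laws are smooth and stochastically ordered, and depend on the parameter only through a strongly convex mean. In this setting, the classical Kiefer–Wolfowitz schedules stall away from the minimizer with positive probability. If $4p<a\le1-p$, the algorithm converges almost surely from every initial state, with error of exact order $k^{-p}$. No schedule in the range gives an almost sure error of $O(k^{-1/5})$, whatever the batch sizes. The optimal exponent is therefore exactly $1/5$. Undoing the replacement gives every exponent below $1/4$ with the same number of samples.

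## 1 INTRODUCTION

Finite-difference (FD) stochastic approximation (SA) minimizes $J(\theta)=\mathbb E_\theta[Y]$ using only observations of $Y$. It requires gains $\varepsilon_k$ and perturbations $\Delta_k\to0$, for which Kiefer and Wolfowitz (1952) gave the conditions

$$\sum_k\varepsilon_k=\infty,\qquad \sum_k\varepsilon_k\Delta_k<\infty,\qquad \sum_k\varepsilon_k^2/\Delta_k^2<\infty. \tag{1}$$

With forward differences and independent samples, the best tuning yields an error of order $k^{-1/4}$; see, e.g., Dai (2015).

Jiang, Heidergott, and Peng (2025), henceforth JHP, run recursive quantile trackers alongside the optimization. Their practical black-box method, called FDQT, integrates $F_{\theta+\Delta}(q)-F_\theta(q)$ over the tracked quantiles, where $F_\theta$ is the cumulative distribution function (CDF) of $Y$. At the tracker of level $\alpha$, it substitutes $\alpha$ for $F_\theta(q)$. JHP test FDQT numerically. Their convergence theorem concerns a different recursion, which we do not study.

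In this paper, we find the best convergence exponent of FDQT over power-law schedules, for any finite number of trackers. We work with models in which all quantiles have the same minimizer as the mean. These models favor the method, because finitely many trackers cause no discretization bias.

The substitution has two effects, which we first describe informally. The lag of the trackers is divided by $\Delta_k$ and acts as a brake, so that the parameter advances by about $\varepsilon_k\Delta_k$ per step. Reliable convergence thus needs $\sum_k\varepsilon_k\Delta_k=\infty$, the opposite of the second condition in (1). Near the minimizer, the tracker noise $\sqrt{\varepsilon_k}$ competes with objective differences of order $\Delta_k^2$. The two requirements $k\varepsilon_k\Delta_k\gtrsim1$ and $\varepsilon_k\ll\Delta_k^4$ force a bias $\Delta_k\gg k^{-1/5}$.

The closest earlier methods subtract a past observation or a filtered average from a perturbed observation (Zhang et al. 2022; Chen, Tang, and Li 2022). They use zero-mean perturbations, under which the lag of the baseline has no mean effect. Hu, Song, and Fu (2023) optimize a quantile using symmetric differences and separated time-scales. The follow-up work of Jiang et al. (2025) gives rates for score-function versions. We know of no convergence theorem or lower bound for FDQT itself. Our proofs use a family of Lyapunov functions that adapts the idea of convex entropies for relaxation systems (Chen, Levermore, and Liu 1994).

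Section 2 introduces the model and these tools. Section 3 proves the main results, and Section 4 applies them to an example.

## 2 QUANTILE TRACKING UNDER A MOVING PARAMETER

### 2.1 Model and Algorithm

Fix $\Theta=[\theta_-,\theta_+]$ and levels $0=\alpha_0<\dots<\alpha_M=1$, with $M\ge2$. Outputs lie in $[0,1]$, and $q_k^0=0$. The index $m$ ranges over $1,\dots,M-1$.

At iteration $k\ge k_0$, draw one sample $Y_k$ at $\theta_k$ and $L_k$ samples at $\theta_k+\Delta_k$, independently given the past $\mathcal F_k$. The batch sizes $L_k\ge1$ are arbitrary deterministic integers. With $\hat F_k$ the empirical CDF of the batch, FDQT reads

$$q_{k+1}^m=q_k^m+b\varepsilon_k\big(\alpha_m-\mathbf 1\{Y_k\le q_k^m\}\big), \tag{2}$$

$$\theta_{k+1}=\Pi_\Theta\Big[\theta_k+\frac{\varepsilon_k}{\Delta_k}\sum_m\big(\hat F_k(q_k^m)-\alpha_m\big)\big(q_k^m-q_k^{m-1}\big)\Big], \tag{3}$$

where $b>0$ and $\Pi_\Theta$ is the projection onto $\Theta$. These are recursions (6) and (12) of JHP. We use the descent sign given by their gradient formula (11); their (12) is printed with the opposite sign.

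The initial state and $k_0$ are arbitrary. Hence our results also cover finitely many refinements of the levels.

**Assumption 1** We have $F_\theta(y)=H(y,J(\theta))$, where $H(\cdot,u)$ is a continuous CDF on $[0,1]$ with mean $u$, for $u$ in an open interval $I$. The function $H$ is $C^2$ with $\partial_yH>0$ on $[0,1]\times I$, and $\partial_uH<0$ on $(0,1)\times I$.

**Assumption 2** On a neighborhood of $[\theta_-,\theta_++\Delta_{k_0}]$, the function $J$ is $C^2$, takes values in $I$, and satisfies $J''>0$. Its minimizer $\theta^*$ is interior to $\Theta$.

**Assumption 3** The sequences $\varepsilon_k$ and $\Delta_k$ are positive constant multiples of $k^{-a}$ and $k^{-p}$, with $0<p<1/2<a\le1$.

Assumption 3 includes every power-law schedule satisfying (1).

In the proofs, we shift $\theta$ and $u$ so that $\theta^*=0$ and $J(0)=0$, and we often omit $k$. The letters $c,C$ denote positive constants that may change between lines. We write $x\asymp y$ if $x$ equals $y$ times a factor in $[c,C]$, so that in particular the signs agree. *Drift* means conditional mean increment. The trackers are deterministically bounded, since they move toward $[0,1]$ when outside it.

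### 2.2 Noise Estimates

Let $g_k$ and $t_k$ be positive multiples of $k^{-\sigma}$ and $k^{-\tau}$, with $0\le2\tau<\sigma\le1$. Let $\xi_k$ be martingale differences with $|\xi_k|\le B_k$, where $B_k\ge1$ is $\mathcal F_k$-measurable.

**Lemma 1** For every $\eta>0$, there are deterministic $\pi_n\to0$ such that, with conditional probability at least $1-\pi_n$ given $\mathcal F_n$,

$$\Big|\sum_{k=i}^{j-1}g_k\xi_k\Big|\le\eta t_j+\eta\sum_{k=i}^{j-1}g_kt_kB_k^2\qquad\text{for all }j>i\ge n. \tag{4}$$

In particular, almost surely (a.s.), (4) holds for some $n$.

*Proof.* Fix $i$ and put $z=2\eta t_{4i}/g_i$. By Hoeffding's lemma, the processes $\exp(\pm z\sum g_k\xi_k-\frac{z^2}{2}\sum g_k^2B_k^2)$ are supermartingales. The maximal inequality shows that (4) fails for some $j\le4i$ with probability at most $2\exp(-2\eta^2t_{4i}^2/g_i)$. This bound is summable in $i$.

A longer interval splits into pieces $[i',j')$ with $2\le j'/i'\le4$. On each piece, $t_{j'}\le C\sum g_kt_k$, because $\sigma\le1$. Adding the pieces gives (4) with $(1+C)\eta$ in place of $\eta$, which suffices. □

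**Lemma 2** Let $\beta>0$ and $0\le\nu<1$, with $\sum_k g_kt_k^{1-\nu}=\infty$. Then $\limsup_k X_k/t_k\le\beta$ a.s. on the event that, for some $c>0$ and all large $k$,

- $X_k<\beta t_k$ implies $X_{k+1}\le(\beta+o(1))t_k$, and
- $X_k\ge\beta t_k$ implies $X_{k+1}\le X_k-cg_k\big(t_k^{1-\nu}X_k^\nu+t_kB_k^2\big)+g_k\xi_k$.

*Proof.* Take $\eta\le\min(c,\beta)$. On a late stretch $i\le k<j$ with $X_k\ge\beta t_k$, Lemma 1 gives

$$X_j\le X_i+\eta t_j-c\sum_{k=i}^{j-1}g_kt_k^{1-\nu}X_k^\nu. \tag{5}$$

Suppose that the stretch never ends. Then $S_i=\sum_{k\ge i}g_kt_k^{1-\nu}X_k^\nu$ satisfies $0<S_i\le X_i/c$ for all large $i$. By concavity,

$$S_i^{1-\nu}-S_{i+1}^{1-\nu}\ge(1-\nu)c^\nu g_it_i^{1-\nu},$$

which contradicts the divergence of the series.

Thus all stretches end, and late maximal ones begin with $X_i\le(\beta+\eta)t_i$. The divergence also forces $\tau=0$ or $\sigma<1$, so $t_k-t_{k+1}=o(g_kt_k)$. Now (5) yields $X_j\le(\beta+2\eta)t_j$ throughout the stretch. Let $\eta\downarrow0$. □

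The first hypothesis holds whenever the increments are $O(g_k)$. If $B_k$ is constant, the term $t_kB_k^2$ may be omitted from the second, after reducing $c$. Noise terms that are defined only on an $\mathcal F_k$-measurable event are set to zero elsewhere.

### 2.3 A Family of Lyapunov Functions

Let $Q_m(u)$ be the $\alpha_m$-quantile of $H(\cdot,u)$, so that $Q_m'>0$. Put

$$Q_0=0,\qquad \omega_m=Q_m-Q_{m-1},\qquad w_m=q^m-q^{m-1}.$$

Let $u_+$ be the maximum of $J$ on $[\theta_-,\theta_++\Delta_{k_0}]$, and choose $\iota>0$ with $I_0=[-\iota,u_++\iota]\subset I$. Let $\bar f$ be the maximum of $\partial_yH$ on $[0,1]\times I_0$, and let $w_*=\min_m(\alpha_m-\alpha_{m-1})/(3\bar f)$. Then $\omega_m\ge3w_*$ on $I_0$.

We call a state *regular* if, for every $m$, we have $w_m\ge w_*$ and $q^m=Q_m(u_m)$ for some $u_m\in I_0$. The number $u_m$ is the objective value implied by tracker $m$.

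**Lemma 3** Almost surely, the state is regular for all large $k$.

*Proof.* The drift of $q^m$ is at most $-c\varepsilon_k$ above $Q_m(u_++\iota/2)$, and at least $c\varepsilon_k$ below $Q_m(-\iota/2)$. When $w_m\le2w_*$, the drift of $w_m$ is at least $b\varepsilon_k\bar fw_*$. Apply Lemma 2, with $t_k=1$ and $\nu=0$, to translates of $\pm q^m$ and $-w_m$. □

At a regular state, define

$$v=J(\theta+\Delta),\qquad \delta=v-J(\theta),\qquad d_m=u_m-v,\qquad \gamma=\varepsilon/\Delta.$$

The mean value theorem gives

$$H(q^m,v)-\alpha_m=h_md_m,\qquad H(q^m,J(\theta))-H(q^m,v)=\tilde h_m\delta,$$

where $h_m\asymp\tilde h_m\asymp1$ and $|h_m-\tilde h_m|\le C(|d_m|+|\delta|)$. Recursions (2) and (3) become

$$q^m_{k+1}=q^m_k+b\varepsilon(-h_md_m-\tilde h_m\delta+\xi_k^m),\qquad \theta_{k+1}=\Pi_\Theta\Big[\theta_k+\gamma\Big(\sum_mw_mh_md_m+\zeta_k\Big)\Big], \tag{6}$$

with bounded martingale differences $\xi^m_k$ and $\zeta_k$.

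For $C^1$ functions $\phi$ and $\psi$, and lower limits to be specified, let

$$V=\sum_m\int^{u_m}\omega_m(u)\phi(u)Q_m'(u)\,du+b\Delta\int^\theta\psi(x)\,dx.$$

Then $\partial V/\partial q^m=\omega_m(u_m)\phi(u_m)$. At fixed $\Delta$, and before projection, one step changes $V$ by

$$-b\varepsilon\Gamma+b\varepsilon\mu_k+O\big(\varepsilon^2+\varepsilon^2\Delta^{-1}\max|\psi'|\big). \tag{7}$$

Here the maximum is taken along the step, and

$$
\begin{aligned}
\mu_k&=\sum_m\omega_m(u_m)\phi(u_m)\xi^m_k+\psi(\theta)\zeta_k,\\
\Gamma&=D_\phi+\delta\sum_m\tilde h_m\omega_m(u_m)\phi(u_m)-\big(\psi(\theta)-\phi(v)\big)\sum_mw_mh_md_m,\\
D_\phi&=\sum_mh_md_m\big(\omega_m(u_m)\phi(u_m)-w_m\phi(v)\big).
\end{aligned}
$$

With $d_0=0$, we have $|\omega_m(u_m)-w_m|\le C(|d_m|+|d_{m-1}|)$. Writing $D_1$ for the case $\phi\equiv1$, it follows that

$$D_\phi=\sum_mh_m\omega_m(u_m)d_m\big(\phi(u_m)-\phi(v)\big)+\phi(v)D_1,\qquad |D_1|\le C|d|^2. \tag{8}$$

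The last term comes from the moving weights in (3). A sufficiently steep $\phi$ dominates it.

**Lemma 4** There are $\lambda,c>0$ such that $D_\phi\ge c|d|^2$ at every regular state in each of the following cases:

1. $\phi(u)=-e^{-\lambda u}$.
2. $\phi(u)=e^{\lambda u}-z$ with $0\le z\le2$, provided that $\min_mu_m\ge-1/\lambda$.

*Proof.* All constants below are independent of $\lambda$. For $\phi(u)=\pm e^{\pm\lambda u}$ and $x_m=\pm d_m$,

$$e^{\mp\lambda v}D_\phi=\sum_mh_mx_m\big(\omega_m(u_m)e^{\lambda x_m}-w_m\big).$$

Let $K=\log(2/w_*)$, and call $m$ *far* if $|d_m|>K/\lambda$. Since $\omega_m,w_m\in[w_*,1]$, a far term is at least $c|d_m|$. Any other term is at least

$$c\lambda d_m^2-Cd_m^2-C|d_m||d_{m-1}|.$$

The last product is at most $CK|d_{m-1}|/\lambda$ if $m-1$ is far, and at most $C(d_m^2+d_{m-1}^2)$ otherwise. As $d$ is bounded, $D_\phi\ge c_0e^{\pm\lambda v}|d|^2$ for all large $\lambda$. This proves case 1.

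In case 2, we obtain $D_\phi\ge(c_0e^{\lambda v}-C)|d|^2$. This suffices if $\lambda v\ge K'$, for a constant $K'$. Otherwise $|\phi(v)|\le e^{K'}+2$, while $\phi'\ge\lambda/e$ between $u_m$ and $v$. Then (8) gives $D_\phi\ge(c\lambda-C)|d|^2$. □

## 3 OPTIMIZATION WITH TRACKED QUANTILES

### 3.1 Stalling under Classical Schedules

Our first result applies to every power-law schedule satisfying (1).

**Theorem 1** Let Assumptions 1–3 hold, with $a+p>1$ and $2a-p>1$. Fix $\bar\theta\in(\theta^*,\theta_+)$ and $\kappa>0$.

1. If FDQT starts at $\bar\theta$ with the exact quantiles, then $\mathbb P(\sup_k|\theta_k-\bar\theta|\le\kappa)\to1$ as $k_0\to\infty$.
2. For every initial state and every $k_0$, with positive probability, $|\theta_k-\bar\theta|\le\kappa$ for all large $k$.

*Proof.* Let $\bar u=J(\bar\theta)$. Take $\phi(u)=u-\bar u$ and $\psi=\phi\circ J$, with lower limits $\bar u$ and $\bar\theta$. Decrease $\kappa$ so that $[\bar\theta-2\kappa,\bar\theta+2\kappa]\subset(0,\theta_+)$, and so that (8) gives $D_\phi\ge0$ for $|\theta-\bar\theta|\le\kappa$ and large $k$.

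Choose $\rho>0$ so small that $\max_m|u_m-\bar u|\le2\rho$ implies regularity, and that $|J(\theta)-\bar u|\ge2\rho$ for $\kappa/2\le|\theta-\bar\theta|\le\kappa$. Consider the box

$$|\theta-\bar\theta|\le\kappa,\qquad \max_m|u_m-\bar u|\le\rho.$$

Start inside it at a large time $n$, with $|\theta_n-\bar\theta|<\kappa/2$, and let $T$ be the exit time.

Up to time $T$, the projection is inactive and both parts of $V$ are nonnegative. In particular, decreasing $\Delta$ lowers $V$. Since $\delta=O(\Delta)$, (7) bounds the drift of $V$ by $C(\varepsilon_k\Delta_k+\varepsilon_k^2/\Delta_k)$, which is summable. An exit by a tracker forces $V_T\ge c\rho^2$. By optional stopping, it has conditional probability at most $C(V_n+o(1))$.

For $\kappa/2\le|\theta-\bar\theta|\le\kappa$, (6) gives a drift of at least $c\gamma_k$ toward $\bar\theta$. By Lemma 1 with $g_k=\gamma_k$ and $t_k=1$, an outward crossing of this zone has probability $o(1)$. Hence

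$$\mathbb P(T<\infty\mid\mathcal F_n)\le C\max_m|u_{m,n}-\bar u|^2+o(1), \tag{9}$$

with a deterministic $o(1)$. This proves the first claim.

For the second, temporarily draw $Y_k$ from $H(\cdot,\bar u)$ and the batch from $H(\cdot,\bar u+\iota\,\mathrm{sign}(\theta_k-\bar\theta))$. Lemma 2, with $t_k=1$ and $\nu=0$, gives first $q_k^m\to Q_m(\bar u)$ and then $\theta_k\to\bar\theta$ a.s. All sampling densities are positive on $[0,1]$, so the modified and original laws are equivalent on each $\mathcal F_n$. Under the original law, every neighborhood of this limit state therefore has positive probability at all large times. Now apply (9). □

### 3.2 Global Convergence

**Theorem 2** Let Assumptions 1–3 hold, with $4p<a\le1-p$. Then, from every initial state,

$$\lim_{k\to\infty}\frac{\theta_k-\theta^*}{\Delta_k}=-\frac12\qquad\text{a.s.}$$

*Proof.* We have $\varepsilon_k=o(\Delta_k^4)$ and $k\varepsilon_k\Delta_k\ge c$. We use Lemmas 1 and 2 with $g_k=\varepsilon_k$, $t_k=\Delta_k^2$, and $\nu=1/2$. By Lemma 3, we may assume regularity.

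Let $\theta_\Delta$ be the root of $J(\theta+\Delta)=J(\theta)$, and put $s=\theta-\theta_\Delta$. Since $J''$ is continuous and positive,

$$\theta_\Delta=-\Delta/2+o(\Delta),\qquad d\theta_\Delta/d\Delta=O(1),\qquad \delta\asymp\Delta s. \tag{10}$$

*Step 1: $u_m\ge-o(\Delta^2)$.* Let $X=Q_m(0)-q^m$. Since $J\ge0$, the drift of $X$ is at most $-c\varepsilon X$ when $X>0$. Lemma 2 therefore applies for every $\beta>0$.

*Step 2: $\theta_k>-3\Delta_k/4$ infinitely often.* Suppose otherwise. Then $\delta\le-c\Delta|\theta|$ eventually. Take $\phi(u)=-e^{-\lambda u}$ and $\psi=\phi\circ J$, with both lower limits zero. By Lemma 4,

$$\Gamma\ge c|d|^2+c|\delta|-C|\delta||d|\ge c'(|d|^2+\Delta|\theta|).$$

Projection can only increase $\theta$, which lowers $V$. The remainder in (7) and the effect $O(\Delta|\theta|/k)$ of updating $\Delta$ are both $o(\varepsilon\Delta|\theta|)$. As $\Delta|\theta|\ge3\Delta^2/4$, Lemma 1 gives, for large $i<j$,

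$$V_j\le V_i+\Delta_j^2-c\sum_{k=i}^{j-1}\varepsilon_k\big(|d|^2+\Delta_k|\theta_k|\big).$$

The series converges because $V$ is bounded. Since $\sum_k\varepsilon_k\Delta_k=\infty$, there is a subsequence along which $d\to0$ and $\theta\to0$, and hence $V\to0$. Letting $j\to\infty$ along it yields

$$V_i\ge c\sum_{k=i}^{2i}\varepsilon_k\Delta_k^2\ge c'\Delta_i.$$

On the other hand, Step 1 and $\phi<0$ give $V_i\le o(\Delta_i^2)+b\Delta_i|\theta_i|$. Thus $|\theta_i|$ is eventually bounded away from zero, contradicting the choice of the subsequence.

*Step 3: $\theta_k\ge-\Delta_k$ eventually.* Now let $X=\Delta(\theta+\Delta)$, whose increments are $o(\Delta^2)$. Fix a small $\kappa<1/4$; constants in this step do not depend on it. If the claim fails, Step 2 provides arbitrarily late $i<j$ with

$$X_i\ge\kappa\Delta_i^2/2,\qquad 0\le X_k\le\kappa\Delta_k^2\quad(i\le k<j),\qquad X_j<0.$$

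During such a crossing, $v\le C\kappa^2\Delta^2$ and $J(\theta)\ge2c_1\Delta^2$ for some $c_1>0$. Hence $q^m$ has drift at least $c\varepsilon\Delta^2$ whenever $u_m\le c_1\Delta^2$.

We claim that $u_m\ge c_2\Delta^2$, for some $c_2>0$, once the gain accumulated since $i$ exceeds one. Consider a most recent window of total gain between one and two. On it, $\Delta$ is constant up to a factor $1+o(1)$, and the noise sums are $o(\Delta^2)$ by Lemma 1. If $u_m\le c_1\Delta^2$ throughout the window, then $u_m$ rises by at least $c\Delta^2$ from a value of at least $-o(\Delta^2)$. Otherwise, it loses only $o(\Delta^2)$ after last exceeding that level. This proves the claim.

For small $\kappa$, (6) now shows that the drift of $X$ is at least $-C\kappa^2\varepsilon\Delta^2$ during the first unit of gain, and at least $c\varepsilon\Delta^2$ afterwards. Lemma 1 gives

$$X_j\ge\big(\kappa/2-C\kappa^2-o(1)\big)\Delta_i^2>0,$$

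a contradiction.

*Step 4: $s=o(\Delta)$.* Put $u_\Delta=J(\theta_\Delta)$ and $r=|s|+\Delta$. By Step 3, $\theta+\Delta\ge0$. Integrating $J'(x)\asymp x$ from $\theta_\Delta+\Delta$ to $\theta+\Delta$ then gives $v-u_\Delta\asymp sr$. Take

$$\phi(u)=e^{\lambda u}-e^{\lambda u_\Delta},\qquad \psi(\theta)=\phi(v)+\lambda\delta,$$

with lower limits $u_\Delta$ and $\theta_\Delta$. Then $\psi\asymp sr$, and

$$V\asymp\sum_m(u_m-u_\Delta)^2+\Delta s^2r,\qquad c\Delta^2s^2\le V\le C(|d|^2+s^2r^2). \tag{11}$$

Rearranging $\Gamma$ gives

$$\Gamma=D_\phi+\delta\phi(v)\sum_m\tilde h_m\omega_m(u_m)+\delta\sum_m\Big[\tilde h_m\omega_m(u_m)\big(\phi(u_m)-\phi(v)\big)-\lambda w_mh_md_m\Big].$$

The first term is at least $c|d|^2$, by Lemma 4 and Step 1. The second is at least $c\Delta s^2r$. In the third, the leading terms cancel, because

$$\phi(u_m)-\phi(v)=\lambda d_m\big(1+O(|d|+r^2)\big),\qquad \tilde h_m\omega_m(u_m)=h_mw_m+O(|d|+r^2).$$

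With $R=|d|^2+\Delta s^2r$, the third term is thus $O(\Delta|s||d|(|d|+r^2))=O(\sqrt\Delta\,R)$. Hence $\Gamma\ge cR$.

Projection can only decrease $\theta$ at points where $\psi>0$, which lowers $V$. Since $\psi'=O(r)$, the remainder in (7) is $O(\varepsilon^2r/\Delta)$. Differentiation gives $\partial_\Delta V=O(\Delta|d|+r^3)$, so updating $\Delta$ changes $V$ by $O((\Delta^2|d|+\Delta r^3)/k)$. Both errors are $o(\varepsilon(|d|^2+\Delta r^3))$.

Fix $\beta>0$, on which constants may now depend, and let $X=\sqrt V$. We claim that $X\ge\beta\Delta^2$ implies

$$R\ge c\Delta V^{3/4}. \tag{12}$$

By (11), either $|d|^2\ge cV$ or $s^2r^2\ge cV$. In the first case, (12) follows from $V^{1/4}\ge\sqrt\beta\,\Delta$. In the second, $|s|\ge c\Delta$, so $s^2r\asymp(s^2r^2)^{3/4}$, and (12) follows again.

In particular, $\Delta r^3\le C(\Delta s^2r+\Delta^4)\le CR$, so both errors are absorbed. By concavity of the square root, $X_k\ge\beta\Delta_k^2$ implies

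$$X_{k+1}\le X_k-c\varepsilon R/X_k+\varepsilon\,b\mu_k/(2X_k).$$

We have $|\mu_k|\le C(X+|d|)$, so we may take $B_k=C(1+|d|/X)$. By (12) and $R\ge|d|^2$,

$$R/X\ge c\big(\Delta\sqrt X+\Delta^2B_k^2\big).$$

This is the second hypothesis of Lemma 2. If instead $X<\beta\Delta^2$, then $r=O(\Delta)$ and $|d|=O(\Delta^2)$, so $V$ changes by $O(\varepsilon\Delta^2)=o(\Delta^4)$. This gives the first hypothesis.

As $\beta$ is arbitrary, $V=o(\Delta^4)$. The theorem follows from (10) and (11). □

### 3.3 A Noise Floor That Batching Cannot Remove

**Theorem 3** Let Assumptions 1–3 hold, with $a\le4p$ and $a<1$. Then, for all batch sizes and initial states,

$$\limsup_{k\to\infty}\ \varepsilon_k^{-1/4}|\theta_k-\theta^*|=\infty\qquad\text{a.s.}$$

*Proof.* Suppose that $\theta_k=O(\varepsilon_k^{1/4})$ with positive probability, and let $e^m=q^m-Q_m(0)$. On this event, $J(\theta_k)=O(\sqrt{\varepsilon_k})$. Lemma 2 then applies to $\pm e^m$, with $g_k=\varepsilon_k$, $t_k=\varepsilon_k^{1/4}$, and $\nu$ close to one. Hence, for some deterministic $K$ and $n_0$, the event

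$$\mathcal E=\big\{|\theta_k|+|e_k|\le K\varepsilon_k^{1/4}\text{ for all }k\ge n_0\big\}$$

has positive probability.

Let $f_m=\partial_yH(Q_m(0),0)$. Since $\Delta_k=O(\varepsilon_k^{1/4})$, Taylor expansion on $\mathcal E$ gives

$$
\begin{aligned}
e^m_{k+1}&=(1-b\varepsilon_kf_m)e^m_k+b\varepsilon_k\xi^m_k+O(\varepsilon_k^{3/2}),\\
\Delta_{k+1}\theta_{k+1}&=\Delta_k\theta_k+\varepsilon_k\sum_m\omega_m(0)f_me^m_k+\varepsilon_k\zeta_k+O(\varepsilon_k^{3/2}).
\end{aligned}
$$

For $N=n+\lceil1/\varepsilon_n\rceil$ and $n\le k\le N$, define

$$\ell^m_k=\frac{\omega_m(0)}{b}\Big(1-\prod_{l=k}^{N-1}(1-b\varepsilon_lf_m)\Big),\qquad W_k=\Delta_k\theta_k+\sum_m\ell^m_ke^m_k.$$

The terms linear in $e_k$ cancel in $W_{k+1}-W_k$. Also, $W_N=\Delta_N\theta_N=O(\sqrt{\varepsilon_n})$. Thus, on $\mathcal E$,

$$\big|Z_n+\varepsilon_n^{-1/2}W_n\big|\le C,\qquad Z_n=\varepsilon_n^{-1/2}\sum_{k=n}^{N-1}\varepsilon_k\Big(\zeta_k+b\sum_m\ell^m_{k+1}\xi^m_k\Big). \tag{13}$$

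On $\mathcal E$, the conditional covariance matrix of $(\xi_k^m)_m$ tends uniformly to $\Sigma$, whose entries $\min(\alpha_m,\alpha_{m'})-\alpha_m\alpha_{m'}$ are positive. The variable $\zeta_k$ is conditionally independent of this vector, with variance $\omega(0)^\top\Sigma\,\omega(0)/L_k+o(1)$. The conditional variances in $Z_n$ therefore sum to $\varsigma_n^2+o(1)$, where $\varsigma_n$ is deterministic and bounded. Moreover, $\varsigma_n\ge c$ for all batch sizes, since $\ell_k^m\ge c$ on the first half of the window.

By Lévy's zero-one law, there is a path along which $\mathbb P(\mathcal E\mid\mathcal F_n)\to1$. Work under these conditional laws, so that $W_n$ is a constant, and pass to a subsequence with $\varsigma_n\to\varsigma>0$.

A martingale array whose increments tend uniformly to zero, and whose total conditional variance tends in probability to $\varsigma^2$, has limit law $N(0,\varsigma^2)$ (Hall and Heyde 1980, Corollary 3.1). This applies to $Z_n$. But (13) confines $Z_n$ to an interval of length $2C$ with probability tending to one, a contradiction. □

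### 3.4 The Optimal Exponent

**Theorem 4** Let Assumptions 1 and 2 hold, and fix any finite set of levels, gain ratio, batch sizes, and initial state. Every schedule satisfying Assumption 3 has

$$\mathbb P\Big(\limsup_{k\to\infty}k^{1/5}|\theta_k-\theta^*|=\infty\Big)>0.$$

Conversely, for every $0<p<1/5$, the choice $a=4/5$ gives $|\theta_k-\theta^*|=O(k^{-p})$ a.s.

*Proof.* If $4p<a\le1-p$, then $p<1/5$, and Theorem 2 gives an error of exact order $k^{-p}$. This also proves the converse.

Consider any other schedule. If $a>4/5$, then $a+p>1$ and $2a-p>1$, so Theorem 1 applies. If $a\le4/5$, then $a\le4p$, and Theorem 3 applies with $\varepsilon_k^{1/4}\ge ck^{-1/5}$. □

The next result shows that the loss is due to the substitution. Undoing it needs no additional samples and gives an ordinary Kiefer–Wolfowitz-type scheme.

**Proposition 1** Replace $\alpha_m$ in (3) by $\mathbf 1\{Y_k\le q_k^m\}$. Under Assumptions 1–3, the conclusion of Theorem 2 then holds whenever $4p<a<1$. In particular, every exponent below $1/4$ is attained.

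*Proof.* Lemma 3 is unchanged. Before projection, the drift of $\theta$ is now $-\gamma\delta\sum_mw_m\tilde h_m$. By (10), $X=\pm\Delta s$ has drift at most $-c\varepsilon X$ when $X\ge\beta\Delta^2$, since updating $\Delta$ contributes only $O(X/k)$. Projection can only lower $X$ there. Apply Lemma 2 with $g_k=\varepsilon_k$, $t_k=\Delta_k^2$, and $\nu$ close to one, and let $\beta\downarrow0$. □

## 4 AN EXAMPLE

Let $Y$ have density $1+\theta^2(2y-1)$ on $[0,1]$, with $\Theta=[-1/2,1/2]$ and $\Delta_k\le1/4$. Then $J(\theta)=1/2+\theta^2/6$. Assumptions 1 and 2 hold with

$$H(y,u)=y-(6u-3)y(1-y),\qquad I=(1/3,2/3).$$

For any finite number of trackers and any batch sizes, FDQT behaves as follows.

| $(a,p)$ | Behavior | Result |
|---|---|---|
| $(1,p)$, $p<1/2$ | Stalls away from $0$ with positive probability | Theorem 1 |
| $(0.99,0.25)$ | Stalls away from $0$ with positive probability | Theorem 1 |
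| $(0.80,0.19)$ | $\theta_k\sim-\Delta_k/2$ a.s. | Theorem 2 |
| $(0.75,0.25)$ | $k^{3/16}\theta_k$ is unbounded a.s. | Theorem 3 |

The second row uses the exponents of the FD experiments of JHP. It does not contradict those experiments, which concern other models and finite runs with large gain ratios.

## 5 CONCLUSIONS

Under Assumptions 1–3 and with finitely many trackers, the supremum of the almost sure convergence exponents of FDQT is exactly $1/5$, and it is not attained. The classical schedules can stall, while $4p<a\le1-p$ guarantees global convergence. Larger batches do not improve the exponent, but restoring the unperturbed indicator does.

The barrier concerns the last iterate and perturbations of a fixed sign. We have not treated averaged outputs, random perturbation signs, or infinitely many refinements. It also remains open whether FDQT can converge at all when $a\le4p$.
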